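# NestReP: Query-Optimal Acceleration for World Model Predictive Control using Nested Re-Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many world model queries model predictive control (MPC) needs in order to keep its dynamic regret guarantee. Over $T$ steps, with horizon $k$ and $S$ samples per plan, standard MPC makes about $TkS$ queries. The adaptive method AdaReP skips some plans, but its regret bound gains a term linear in $T$ and its savings are not guaranteed. We propose NestReP, which computes short plans often and long plans rarely, and ends each short plan on a cached longer one. Under local perturbation assumptions that allow nonlinear dynamics and constraints, NestReP makes $O(TS\log k)$ queries. It has the regret bound of standard MPC, with horizon $(1-o(1))k$ in the truncation term. If the world model never revises its predictions, $O(TS)$ queries suffice. We also prove that $\Omega(TS\log k)$ queries are necessary in general, even for adaptive randomized controllers, and that a method that only chooses when to replan needs $\Omega(TkS)$.

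## 1 Introduction

This paper concerns the cost of running MPC with an expensive predictive model. Standard MPC solves a $k$-step problem at each time and executes one action. Lin et al. (2022) bound its dynamic regret using the decay of perturbations along optimal plans.

AdaReP reuses a plan until the observed state departs from it by more than an adaptive threshold. Its main theorem is Theorem C.7 of the AdaReP manuscript, which also appears as Theorem 2 of Cheng et al. (2026). It adds $\frac{\epsilon_0}{\alpha_L^2}(\epsilon_0+\frac1{\alpha_\delta})T$ to the error term of Lin et al., where $\epsilon_0,\alpha_L,\alpha_\delta$ are the threshold parameters. It gives no guarantee that any query is saved. Musavi et al. (2026) study the related choice of update times in time-varying Markov decision processes.

Our **key idea** is to schedule *how far* to replan. Distant predictions have little influence on the current action, so they may be stale for a time proportional to their distance. Refreshing each scale of distance at its own rate costs a constant number of model steps per scale and per time step.

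Passing targets from a slow planner to a fast one is an established idea in tube and hierarchical MPC (Mayne et al., 2011; Farina et al., 2017; Amini et al., 2019). Goel et al. (2017) analyze a two-timescale controller, and Shin & Zavala (2020) use decay of sensitivity to coarsen the far end of the horizon. Online algorithms with few predictions are studied by Rutten et al. (2022) and Sadek & Eliáš (2024). What is new here, to our knowledge, is a regret analysis of a logarithmic hierarchy and a matching query lower bound.

We make three contributions:

- We remove the threshold term from the AdaReP bound while reducing the guaranteed query count from $TkS$ to $O(TS\log k)$, or to $O(TS)$ for a fixed model (Theorem A.5).
- We prove that the logarithm is necessary, and we bound from both sides the price of a smaller budget (Theorems A.5 and A.6).
- We show that no choice of replanning times alone achieves this, even for a fixed model (Theorem A.6 and Proposition A.7).

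## 2 Preliminaries

**Model Predictive Control.** Given $x_0$ and unknown parameters $\xi^*_{0:T}$, the control problem is

$$\min\ \sum_{t=0}^{T-1}f_t(x_t,u_t;\xi_t^*)+F_T(x_T;\xi_T^*)\quad\text{s.t.}\quad x_{t+1}=g_t(x_t,u_t;\xi_t^*),\quad s_t(x_t,u_t;\xi_t^*)\le0 .$$

Its solution $(x^*,u^*)$ is called OPT.

**Definition 2.1** (FTOCP). *The finite-time optimal control problem on $[t,b]$ starts from $y_t=z$ and uses the stage costs, dynamics and constraints with parameters $\xi_{t:b-1}$. If $b<T$, it imposes $y_b=\zeta$. If $b=T$, it adds the cost $F_T(y_T;\zeta)$. Its solution, called a plan, is $\psi_t^b(z,\xi,\zeta)=(y_{t:b},v_{t:b-1})$.*

At time $t$, the model can supply predictions $\xi_{s|t}$ for $t\le s\le\min\{t+k-1,T\}$, and also for $s=T$ if $t+k=T$. We set $\rho_{t,\tau}=\|\xi_{t+\tau|t}-\xi^*_{t+\tau}\|$ for these entries and $\rho_{t,\tau}=0$ otherwise. The model is *fixed* if $\xi_{s|t}$ does not depend on $t$.

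Standard MPC, denoted $\mathsf{MPC}_k^1$, plans on $[t,\min\{t+k,T\}]$ at every $t$. AdaReP, denoted $\mathsf{MPC}_{AR}$, executes such a plan until it ends or until $\|x_t-y_t\|$ exceeds a positive threshold.

**Measuring Control Performance.** We use the dynamic regret $\mathrm{Regret}(\mathsf{ALG})=\mathrm{cost}(\mathsf{ALG})-\mathrm{cost}(\mathsf{OPT})$, with both costs evaluated at $\xi^*$. We abbreviate

$$\mathcal R(Y)=\sqrt{\mathrm{cost}(\mathsf{OPT})\cdot Y}+Y .$$

**Measuring Computation Efficiency.** As in AdaReP, a plan of length $H$ costs $HS$ function evaluations, and NFE is the total over the episode. Any controller that takes its actions from plans has $\mathrm{NFE}\ge TS$.

## 3 Methodology

### 3.1 Theoretical Analysis

Let $q(\tau)$ bound the influence on the current action of a parameter $\tau$ steps ahead. Let $L$ be the Lipschitz constant of the dynamics in the action. The cumulative prediction error is

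$$\mathcal E=\sum_{t<T}\mathcal E_t,\qquad \mathcal E_t=\sum_{\tau\ge0}q(\tau)\rho_{t,\tau}^2 .$$

Table 1 compares the guarantees. Appendix A has the formal statements and Appendix B has the proofs.

**Table 1:** Regret and NFE. NestReP is denoted $\mathsf{MPC}_{NR}$, and $B\ge2$ is its integer budget parameter. The lower bounds hold on a system with $q(\tau)=4\cdot2^{-\tau}$ and $L=1$, on which the third row meets the required guarantee.

| Algorithm | Reference | Regret $O(\mathcal R(Y))$ with $Y=$ | NFE |
|---|---|---|---|
| $\mathsf{MPC}_k^1$ | Lin et al. (2022) | $L^2(\mathcal E+q(k)^2T)$ | $\Theta(TkS)$ |
| $\mathsf{MPC}_{AR}$ | AdaReP, Theorem C.7 | $L^2(\mathcal E+q(k)^2T)+\frac{\epsilon_0}{\alpha_L^2}(\epsilon_0+\frac1{\alpha_\delta})T$ | $\le TkS$ |
| $\mathsf{MPC}_{NR}$, $B=\lceil\log_2k\rceil$ | Theorem A.5 | $L^2(\mathcal E+q(k-\lfloor k/B\rfloor)^2T)$ | $O(TS\log k)$ |
| $\mathsf{MPC}_{NR}$, fixed model, any $B$ | Theorem A.5 | $L^2(\mathcal E+q(k-\lfloor k/B\rfloor)^2T)$ | $O(BTS)$ |
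| Any plan lengths | Theorem A.6 | $\mathcal E+2^{-k}T$ | $\Omega(TS\log k)$ |
| Only full-horizon plans | Theorem A.6 | $\mathcal E+2^{-k}T$ | $\Omega(TkS)$ |

In the AdaReP row, $\mathcal E_t$ is evaluated at the latest planning time. Our bound uses the same fresh errors as standard MPC, although NestReP does not read most of those predictions.

### 3.2 NestReP: a Nested Replanning Mechanism

A *schedule* consists of periods $1=m_0<m_1<\dots<m_J$, each dividing the next, and horizons $H_0<\dots<H_J=k$. The *level* of time $t$ is $j(t)=\max\{j:m_j\mid t\}$. If $j(t)=j<J$, the *parent* of $t$ is

$$p(t)=m_{j+1}\lfloor t/m_{j+1}\rfloor ,$$

the latest earlier time of higher level. Like the two baselines, NestReP uses coarse terminal targets $\bar y_t$. We assume that they lie within $R/2$ of $x_t^*$, where $R$ is the radius on which the perturbation bounds hold.

---

**Algorithm 1** NestReP ($\mathsf{MPC}_{NR}$)

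For $t=0,\dots,T-1$:

1. Observe $x_t$ and set $b_t=\min\{t+H_{j(t)},T\}$.
2. Choose $\zeta_t$ by the first rule that applies:
   - If $b_t=T$, set $\zeta_t=\xi_{T|t}$.
   - If $j(t)=J$, set $\zeta_t=\bar y_{b_t}$.
   - Otherwise, project the cached state $y^{p(t)}_{b_t}$ onto the closed ball $\mathcal B(\bar y_{b_t},R/2)$ to obtain $\zeta_t$.
3. Compute and cache $(y^t,v^t)=\psi_t^{b_t}(x_t,\xi_{\cdot|t},\zeta_t)$.
4. Execute $u_t=v_t^t$.

---

**Implementation Details.** Let $h$ be the constant defined in (5) below. It does not depend on $k$ or $T$. Given $B\ge2$, let $I$ be the largest integer with $(h+1)4^I\le k/B$. If $I\le0$, take $J=0$, which is standard MPC. Otherwise take

$$J=\min\{B,I\},\qquad m_j=4^{I-J+j}\ \ (1\le j\le J),\qquad H_j=4hm_j\ \ (0\le j<J).\tag{1}$$

The algorithm stores one plan per level and treats the planner as a black box.

## 4 Analysis and Discussions

**NestReP gives up a vanishing fraction of the horizon.** With $B=\lceil\log_2k\rceil$, the only change from the bound of standard MPC is that $q(k)$ becomes $q(k-\lfloor k/B\rfloor)$. This is $O(q(k))$ for polynomial decay and $q(k)^{1-o(1)}$ for exponential decay. In both cases it tends to zero as $k$ grows, whereas the threshold term of AdaReP does not.

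**Smaller budgets have a steep price.** On the system of Theorem A.6, NestReP spends $O(BTS)$ evaluations and inflates the bound $\mathcal R(\mathcal E+2^{-k}T)$ by a factor $O(2^{2k/4^B})$. Every controller that spends at most $BTS$ inflates it by $\Omega(2^{k/(2\cdot4^B)}/\sqrt B)$, provided $k\ge4^{B+1}$.

**An additive tolerance costs doubly logarithmic work.** On the same system, take $\epsilon^2=2^{-K}$ with $h\le K\le k$. The guarantee $O(\mathcal R(\mathcal E+\epsilon^2T))$ then costs $\Theta(TS\log\log(1/\epsilon))$ evaluations. The upper bound comes from running NestReP with horizon $K$.

**Only the first action of a plan needs to be insensitive to distant parameters.** Lin et al. state their parameter perturbation bound for the first action, and so do we. AdaReP states it for every action. Under the first-action bound alone, AdaReP can have regret $\Omega(T/k)$ with perfect predictions, on an instance where NestReP has regret $O(2^{-k}T)$ (Proposition A.7).

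## 5 Conclusion

Varying the length of plans reduces the work per step from linear to logarithmic in the horizon, with almost no change in the regret guarantee. The logarithmic rate is optimal in the worst case, and it cannot be reached by choosing replanning times alone.

## A Theoretical Analysis

### A.1 Assumptions and Notations

All norms, including norms of sequences, are Euclidean. Fix $R>0$. We assume the following.

- **Cost regularity.** The true stage and terminal costs are nonnegative and $\ell$-smooth.
- **Coarse targets.** For $t<T$, a point $\bar y_t\in\mathcal B(x_t^*,R/2)$ is known by time $\max\{0,t-k\}$.
- **Lipschitz dynamics.** There are $L\ge1$ and $L_\xi\ge0$ such that, for $z\in\mathcal B(x_t^*,R)$, all $u,u'$ and all admissible $\xi_t$,

$$\|g_t(z,u;\xi_t)-g_t(z,u';\xi_t^*)\|\le L\|u-u'\|+L_\xi\|\xi_t-\xi_t^*\| .\tag{2}$$

The true parameters and all predictions are admissible.

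### A.2 Perturbation Analysis

We use the two local bounds of Lin et al. (2022). In the notation of AdaReP, $q$ is an upper bound on $(R+D_{x^*})q_1+q_2$.

**Property A.1.** *There are an integer $h_0\ge1$, constants $C_q,C_3\ge1$, a positive log-convex sequence $q$ with $\sum_\tau q(\tau)\le C_q$, and a nonnegative sequence $q_3$ with $\sum_\tau q_3(\tau)\le C_3$, such that the following hold for all $z,z'\in\mathcal B(x_t^*,R)$.*

*(a) Suppose either that $b<T$, $h_0\le b-t\le k$ and $\zeta,\zeta'\in\mathcal B(x_b^*,R)$, or that $b=T\le t+k$ and $(\zeta,\zeta')=(\xi_T,\xi_T^*)$. For admissible $\xi$, both plans below exist uniquely, and*

$$\|\psi_t^b(z,\xi,\zeta)_{v_t}-\psi_t^b(z,\xi^*,\zeta')_{v_t}\|\le\sum_{s=t}^{b-1}q(s-t)\|\xi_s-\xi_s^*\|+q(b-t)\|\zeta-\zeta'\| .\tag{3}$$

*(b) The clairvoyant plan $\psi_t^T(z,\xi^*,\xi_T^*)$ exists uniquely. Its state $\Phi_{s,t}(z)$ at time $s$ and its first action $\pi_t(z)$ satisfy*

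$$\|\Phi_{s,t}(z)-\Phi_{s,t}(z')\|\le q_3(s-t)\|z-z'\|,\qquad\|\pi_t(z)-\pi_t(z')\|\le q_3(0)\|z-z'\| .$$

Taking $s=t$ shows that $q_3(0)\ge1$. The principle of optimality gives $\Phi_{s,t}(x_t^*)=x_s^*$ and $\pi_t(x_t^*)=u_t^*$. We write $\Pi_t=\Phi_{t+1,t}$.

Exponential and polynomial decay are log-convex. More generally, every nonincreasing summable $q$ has the summable log-convex majorant $e\sum_n(q(n)-q(n+1))e^{-\tau/(n+1)}$. A summable log-convex $q$ is decreasing and satisfies

$$q(i)q(\tau)\le q(0)q(i+\tau),\qquad q(n)^2\le q(n-i)\,q(n+i)\quad(0\le i\le n).\tag{4}$$

Compared with AdaReP, we add the Lipschitz dependence on $\xi$ in (2), log-convexity, and the radius $R/2$ for the coarse targets. We also state (3) for horizons below $k$, which the proof of its Lemma C.5 already uses. We do not need the two reverse inequalities assumed for its Theorem C.7.

Set $L'=L+L_\xi/q(0)$ and $\sigma=R/(4C_3^2)$. Let $h\ge\max\{h_0,6\}$ be the smallest integer with

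$$\theta:=\sum_{\tau>h/2}q(\tau)\le\frac1{256\,C_qC_3^2L'^2} .\tag{5}$$

For exponential decay, $h$ grows only logarithmically in $L'$. Finally, define

$$\varphi_{p,r}=\sum_{\tau\ge0}q(\tau)\rho_{p,\,r-p+\tau}\quad(r\ge p),\qquad\varphi_t=\varphi_{t,t}.$$

By Cauchy–Schwarz, $\|\varphi\|^2=\sum_t\varphi_t^2\le C_q\mathcal E$.

### A.3 Regret Analysis for $\mathsf{MPC}_{NR}$

Throughout this subsection we assume Appendix A.1, Property A.1, $h\le k\le T$, and

$$L\varphi_t\le\sigma\quad\text{for all }t<T.\tag{6}$$

Up to constants, (6) is the small-error condition of Lin et al. and of AdaReP. It allows large errors in distant predictions.

For a schedule, define the *reach* $W_j=H_j+m_{j+1}$ for $j<J$. Define the *margins* $n_0=H_0$ and $n_j=H_j-W_{j-1}$. The schedule is *valid* if $n_j\ge\max\{h,m_j\}$ for all $j$. The four lemmas below hold for any valid schedule.

Call $c$ a *child* if $j(c)<J$ and $b_c<T$. Since the reach increases with the level, a child $c$ with parent $p$ satisfies

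$$b_c-p<W_{j(c)},\qquad p+H_{j(p)}-b_c>n_{j(p)} .\tag{7}$$

In particular, the parent's plan extends beyond $b_c$.

Let $\delta_t=\|\zeta_t-x_{b_t}^*\|$ if $b_t<T$, and $\delta_t=0$ otherwise. Put $X_t=q(n_{j(t)})\delta_t$. Algorithm 1 ensures $\delta_t\le R$, so (5) gives $LX_t\le\sigma$.

We first bound the error of an action inside a cached plan.

**Lemma A.1** (Per-Step Error Along a Plan). *Let $p\le r<b_p$, with $b_p=T$ or $b_p-r\ge n_{j(p)}$. If $d=\|y_r^p-x_r^*\|\le R/C_3$, then*

$$\|v_r^p-\pi_r(y_r^p)\|\le\varphi_{p,r}+X_p+\frac d{2C_3L}.$$

To accumulate these errors, define

$$\kappa(n)=q_3(n)+\frac1{2C_3}\sum_{r<n}q_3(n-1-r)\kappa(r),\qquad(\kappa\star\eta)_s=\sum_{r<s}\kappa(s-1-r)\eta_r ,$$

where indices start at zero. Summing the recursion gives $\sum_n\kappa(n)\le2C_3$. Young's inequality then gives $\|\kappa\star\eta\|\le2C_3\|\eta\|$.

**Lemma A.2** (State Deviation Bound). *Let $z_0=x_0,z_1,\dots,z_n$ be states, with $n\le T$ and $d_r=\|z_r-x_r^*\|$. Let $\eta_r\in[0,2\sigma]$. Suppose that, for every $r<n$ with $d_r\le R/C_3$,*

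$$\|z_{r+1}-\Pi_r(z_r)\|\le\eta_r+\frac{d_r}{2C_3}.$$

*Then $d_s\le(\kappa\star\eta)_s\le R/C_3$ for all $s\le n$.*

From now on, $\eta_t=L(\varphi_t+X_t)$ and $D=\kappa\star\eta$. For a child $c$ with parent $p$, put

$$M_c=\max_{p\le r<b_c}\varphi_{p,r},\qquad A_c=4C_3^2L'M_c .$$

By the *fixed case* we mean that the model is fixed and $L'\varphi_t\le\sigma$ for all $t$.

**Lemma A.3** (Target Error Bound). *Algorithm 1 is well defined, and $\|x_t-x_t^*\|\le D_t\le R/C_3$ for all $t\le T$. Every child $c$ satisfies*

$$\delta_c\le D_{b_c}+A_c+2C_3LX_{p(c)} .\tag{8}$$

*In the fixed case, (8) also holds with $A_c$ replaced by $L'(\kappa\star\varphi)_{b_c}$.*

The next lemma is the central step. It shows that the errors do not grow with the depth of the hierarchy.

**Lemma A.4** (Cumulative Target Error). *Let $\Gamma=\sum_{j<J}m_{j+1}q(n_j)^2/q(W_j)$. Then*

$$\sum_tX_t^2\le2C_q\mathcal E+256\,C_3^4C_q^2L'^2\,\Gamma\,\mathcal E+R^2q(n_J)^2T .$$

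*The second term can be deleted in the fixed case. The third can be deleted if $k=T$.*

**Theorem A.5** (Regret and NFE of $\mathsf{MPC}_{NR}$). *Let $B\ge2$ be an integer and $w=\lfloor k/4^B\rfloor$. With the schedule of Section 3.2,*

$$\mathrm{NFE}\le18hB\cdot TS,\qquad\mathrm{Regret}(\mathsf{MPC}_{NR})=O\Big(\sqrt{L^2\,\mathrm{cost}(\mathsf{OPT})\,E_B}+L^2E_B\Big),$$

*where*

$$E_B=\Big(1+\frac w{q(w)}\Big)\mathcal E+q\big(k-\lfloor k/B\rfloor\big)^2\,T .$$

*The hidden constant depends only on $\ell,C_q,C_3,R$. The term $w/q(w)$ vanishes when $B>\log_4k$, and in the fixed case it can be deleted for every $B$. The last term of $E_B$ can be deleted if $k=T$.*

### A.4 Lower Bounds

The lower bound covers a larger class of controllers. A controller knows the system, observes every state, and must respect the constraints. It has unlimited memory, computation and randomness. Before acting at time $t$, it may adaptively *read* individual predictions $\xi_{s|t}$.

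In our instances $\xi_T^*=0$ is known, so a plan of length $H$ reads at most $H$ predictions. For a controller built from plans, NFE is therefore at least $S$ times the number of reads.

**Theorem A.6** (Query Lower Bound). *Let $K\le k$ and $T\ge4k$. There is a family of instances of one linear system with linear constraints that satisfies Appendix A.1, Property A.1 and (6), with*

$$q(\tau)=4\cdot2^{-\tau},\qquad h_0=L=L_\xi=C_3=1,\qquad R=40,\tag{9}$$

*and has the following property. Suppose a controller satisfies $\mathbb E[\mathrm{Regret}]\le\Lambda\,\mathcal R(\mathcal E+2^{-K}T)$ on every instance. Let $a\ge2$ and $B\ge1$ be integers.*

*(i) If $2a4^B\le K$ and the expected number of reads is at most $BT$ on every instance, then $\Lambda\ge2^a/(120\sqrt{2B})$.*

*(ii) If $2a\le K$ and the expected number of time steps with a read is at most $T/(4a)$ on every instance, then $\Lambda\ge2^a/120$.*

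For constant $\Lambda$, taking $a=\lfloor K/(2\cdot4^B)\rfloor$ in (i) gives $K=O(4^B\log(2B))$, so $B=\Omega(\log K)$. Part (ii) forces $\Omega(T)$ planning times. These cost $\Omega(TkS)$ if every plan uses the full horizon.

Reusing plans is costly for a fixed model too.

**Proposition A.7** (Limits of Plan Reuse). *Let $2\le k\le T$. There are two instances in the fixed case, with the constants (9) and $\mathrm{cost}(\mathsf{OPT})=0$, such that:*

*(i) On the first, $\mathcal E=0$, but $\mathrm{Regret}(\mathsf{MPC}_{AR})=\lfloor(T-1)/k\rfloor$ for all threshold parameters.*

*(ii) On the second, $\mathcal E\le8T$. Any rule that computes $N$ full-horizon plans and always executes the latest one has regret at least $(T-N)^3/(3N^2)$.*

On the second instance, for $k\ge h$, NestReP has regret $O(T)$ with $O(TS)$ evaluations. Every such rule needs $\Omega(TkS)$ evaluations to have regret $O(T)$.

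## B Technical Proof

### B.1 Proof for $\mathsf{MPC}_{NR}$

The comparison with the clairvoyant action, the telescoping in Lemma A.2 and the final conversion to cost follow Lin et al. (2022).

*Proof of Lemma A.1.* Write $b=b_p$ and $z=y_r^p$. The tail of an optimal plan is optimal, so $v_r^p$ is the first action of $\psi_r^b(z,\xi_{\cdot|p},\zeta_p)$. If $b=T$, then (3) bounds the error by $\varphi_{p,r}$.

If $b<T$, put $\zeta'=\Phi_{b,r}(z)$. Then $\|\zeta'-x_b^*\|\le C_3d\le R$. By the principle of optimality, $\pi_r(z)$ is the first action of $\psi_r^b(z,\xi^*,\zeta')$. Hence (3) bounds the error by

$$\varphi_{p,r}+q(b-r)(\delta_p+C_3d).$$

Since $b-r\ge n_{j(p)}\ge h$, we have $q(b-r)\delta_p\le X_p$. By (5), we also have $q(b-r)C_3\le1/(2C_3L)$. ∎

*Proof of Lemma A.2.* Let $G=\kappa\star\eta$. Then $G_s\le2C_3\cdot2\sigma=R/C_3$, and the recursion for $\kappa$ gives

$$G_s=\sum_{r<s}q_3(s-1-r)\Big(\eta_r+\frac{G_r}{2C_3}\Big).$$

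We have $d_0=G_0=0$. Suppose $d_r\le G_r$ for all $r<s$. Since $\Phi_{s,r}(z_r)=\Phi_{s,r+1}(\Pi_r(z_r))$,

$$z_s-x_s^*=\sum_{r<s}\big[\Phi_{s,r+1}(z_{r+1})-\Phi_{s,r+1}(\Pi_r(z_r))\big].$$

For $r+1<s$, both arguments lie in $\mathcal B(x_{r+1}^*,R)$, because $\|\Pi_r(z_r)-x_{r+1}^*\|\le C_3d_r\le R$. For $r+1=s$, the map is the identity and $q_3(0)\ge1$. So each term has norm at most $q_3(s-1-r)(\eta_r+G_r/(2C_3))$, and $d_s\le G_s$. ∎

*Proof of Lemma A.3.* Suppose $x_0,\dots,x_t$ lie within $R/C_3$ of OPT. Then the plan at time $t$ exists by Property A.1(a), and $\eta_t\le2\sigma$ by (6). Lemma A.1 with $p=r=t$ and (2) give

$$\|x_{t+1}-\Pi_t(x_t)\|\le\eta_t+\frac{\|x_t-x_t^*\|}{2C_3}.$$

Lemma A.2 extends the bound to $x_{t+1}$. The first claim follows by induction.

Now let $c$ be a child with parent $p$. If $L'M_c>\sigma$, then $A_c>R\ge\delta_c$ and (8) holds.

Otherwise, consider the executed trajectory continued by the parent's plan:

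$$x_0,\dots,x_p,\ y^p_{p+1},\dots,y^p_{b_c}.$$

For $p\le r<b_c$, put $\eta_r'=L'\varphi_{p,r}+LX_p\le2\sigma$. By (7), Lemma A.1 applies at such $r$ whenever $d=\|y_r^p-x_r^*\|\le R/C_3$. Together with (2) and $\rho_{p,r-p}\le\varphi_{p,r}/q(0)$, it gives

$$\|y^p_{r+1}-\Pi_r(y_r^p)\|\le\eta_r'+\frac d{2C_3}.$$

Apply Lemma A.2 with $\eta_r$ for $r<p$ and $\eta_r'$ for $r\ge p$. This yields

$$\|y^p_{b_c}-x^*_{b_c}\|\le D_{b_c}+2C_3LX_p+L'\sum_{r=p}^{b_c-1}\kappa(b_c-1-r)\varphi_{p,r}.\tag{10}$$

The projection is onto a convex set containing $x^*_{b_c}$, so (10) also bounds $\delta_c$. The last term is at most $2C_3L'M_c\le A_c$, which proves (8).

In the fixed case, every entry $s\ge r$ available at time $p$ is available, unchanged, at time $r$. Thus $\varphi_{p,r}\le\varphi_r$ and $L'M_c\le\sigma$. So (10) always applies, and its last term is at most $L'(\kappa\star\varphi)_{b_c}$. ∎

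*Proof of Lemma A.4.* We bound the larger sum $Z=\sum_tm_{j(t)}X_t^2$.

*Step 1: summing over the hierarchy.* Multiply (8) by $q(n_{j(c)})$ and use $2C_3Lq(h)\le\frac12$. Squaring gives

$$X_c^2\le4q(n_{j(c)})^2\big(D_{b_c}^2+A_c^2\big)+\tfrac12X_{p(c)}^2 .$$

A time $p$ has at most $m_{j+1}/m_j-1$ children of each level $j<j(p)$. Their total weight in $Z$ is at most $\sum_{j<j(p)}(m_{j+1}-m_j)<m_{j(p)}$. The parent terms therefore contribute at most $Z/2$.

Times with $b_t=T$ contribute nothing. There are at most $\lceil(T-k)/m_J\rceil\le T/m_J$ other times of level $J$, and none if $k=T$. Each has $\delta_t\le R/2$. Rearranging,

$$Z\le\tfrac12R^2q(n_J)^2T+8\sum_cm_{j(c)}q(n_{j(c)})^2D_{b_c}^2+8\mathcal A,\qquad\mathcal A=\sum_cm_{j(c)}q(n_{j(c)})^2A_c^2 .\tag{11}$$

*Step 2: absorbing the state deviations.* With $m_{-1}=0$ we have $m_j\le2(m_j-m_{j-1})$, so $\sum_jm_jq(m_j)\le2C_q$. Validity gives $q(n_j)^2\le q(h)q(m_j)$. Within a level, the endpoints $b_c$ are distinct. Hence, for any sequence $G$,

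$$\sum_cm_{j(c)}q(n_{j(c)})^2G_{b_c}^2\le2C_q\,q(h)\,\|G\|^2 .\tag{12}$$

Also $\|D\|^2\le4C_3^2\|\eta\|^2\le8C_3^2L^2(\|\varphi\|^2+Z)$. By (5), the middle term of (11) is thus at most $\frac12(\|\varphi\|^2+Z)$. It follows that

$$Z\le\|\varphi\|^2+R^2q(n_J)^2T+16\mathcal A .\tag{13}$$

*Step 3: charging stale errors to the parent.* Let $c$ be a child of level $j$ with parent $p$, and let $p\le r<b_c$. Then $i=r-p<W_j$, so (4) gives $q(\tau)\le C_q\,q(i+\tau)/q(W_j)$. By Cauchy–Schwarz,

$$\varphi_{p,r}^2\le C_q\sum_\tau q(\tau)\rho_{p,i+\tau}^2\le\frac{C_q^2\,\mathcal E_p}{q(W_j)} .$$

The same bound holds for $M_c^2$. Each parent has fewer than $m_{j+1}/m_j$ children of level $j$, so

$$\mathcal A\le16C_3^4C_q^2L'^2\,\Gamma\,\mathcal E .$$

In the fixed case, use the alternative $A_c$ of Lemma A.3 throughout. Then (12) and (5) give $\mathcal A\le8C_qC_3^2L'^2q(h)\|\varphi\|^2\le\|\varphi\|^2/32$.

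Substituting either bound into (13) and using $\|\varphi\|^2\le C_q\mathcal E$ proves the lemma. ∎

*Proof of Theorem A.5.* By the maximality of $I$, we have $k/4^I<4(h+1)B$. If $I\le0$, the schedule is valid, $\Gamma=0$, $n_J=k$, and $\mathrm{NFE}\le TkS\le18hBTS$. Steps 1–3 treat $I\ge1$, and Step 4 covers both cases.

*Step 1: validity.* In (1) we have $m_{j+1}\ge4m_j$, so $W_j\le(h+1)m_{j+1}$. Hence $n_j\ge(3h-1)m_j$ for $j<J$. At the top level,

$$n_J\ge k-(h+1)4^I\ge k-\lfloor k/B\rfloor\ge k/2\ge(h+1)m_J .$$

*Step 2: NFE.* Level $j$ occurs at most $\lceil T/m_j\rceil\le2T/m_j$ times. Thus

$$\mathrm{NFE}\le2TS\,(4hJ+k/4^I)\le(16h+8)BTS\le18hBTS .$$

*Step 3: bounding $\Gamma$.* Suppose $m_{j+1}=4m_j$. Then $W_j=(4h+4)m_j\ge n_j$, and $2n_j-W_j\ge(2h-6)m_j\ge hm_j$. By (4), the $j$-th term of $\Gamma$ is at most

$$4m_j\,q(hm_j)\le\frac8h\sum_{hm_j/2<\tau\le hm_j}q(\tau).$$

These ranges of $\tau$ are disjoint, so such terms sum to at most $2\theta$.

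The only other possibility is $j=0$ with $I>B$. Then $m_1=4^{I-B+1}\le w$. By (4), this term is

$$\frac{m_1q(4h)^2}{q(4h+m_1)}\le\frac{m_1\,q(0)\,q(4h)}{q(m_1)}\le C_q\theta\,\frac w{q(w)} .$$

By (5), $L'^2\Gamma\le1+w/q(w)$.

*Step 4: regret.* Lemma A.4 now gives $\sum_tX_t^2=O(E_B)$, with the stated deletions. Hence $\|\eta\|^2=O(L^2E_B)$. Lemmas A.1 and A.3 and Property A.1(b) give

$$\|x_t-x_t^*\|\le D_t,\qquad\|u_t-u_t^*\|\le\|u_t-\pi_t(x_t)\|+C_3D_t\le\eta_t+2C_3D_t .$$

Therefore

$$\Delta:=\sum_{t\le T}\|x_t-x_t^*\|^2+\sum_{t<T}\|u_t-u_t^*\|^2=O(L^2E_B).$$

A nonnegative $\ell$-smooth function $f$ satisfies $\|\nabla f\|^2\le2\ell f$, so

$$f(z)-f(z^*)\le\sqrt{2\ell f(z^*)}\,\|z-z^*\|+\tfrac\ell2\|z-z^*\|^2 .$$

Summing over the stages and applying Cauchy–Schwarz gives $\mathrm{Regret}\le\sqrt{2\ell\,\mathrm{cost}(\mathsf{OPT})\,\Delta}+\ell\Delta/2$. ∎

### B.2 Proof for the Lower Bounds

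*Proof of Theorem A.6.*

*Step 1: the system.* The state is scalar, with $x_0=0$, and the action is $(u_t,\omega_t)\in\mathbb R^2$. The dynamics and constraints are

$$x_{t+1}=u_t-\xi_t,\qquad|x_t-u_t/2|\le\omega_t,\qquad u_{T-1}=0 .$$

The stage cost is $1+\omega$ for $\omega\ge0$ and $(1+\omega/2)^2$ for $\omega<0$. It is nonnegative, convex and $\frac12$-smooth. We take $F_T=0$ and $\bar y_t=0$.

Define

$$u_t^\circ=\sum_{s=t}^{T-2}2^{t-s}\xi_s,\qquad V_t(x)=|x-u_t^\circ/2| .$$

For $t\le T-2$ we have $V_{t+1}(u-\xi_t)=|u-u_t^\circ|$. The triangle inequality gives

$$|x-u/2|+V_{t+1}(u-\xi_t)\ge V_t(x)+\tfrac12|u-u_t^\circ|,$$

with equality at $u=u_t^\circ$. Since $V_{T-1}(x)=|x|$, telescoping shows that the unique optimal plan from any state uses $u_t=u_t^\circ$ and the smallest feasible $\omega_t$. It also shows that every feasible controller satisfies

$$\mathrm{Regret}\ge\tfrac12\sum_{t\le T-2}|u_t-u_t^\circ| ,\tag{14}$$

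where $u^\circ$ is computed from $\xi^*$.

A target $y_b=\zeta$ with $b<T$ forces $u_{b-1}=\zeta+\xi_{b-1}$. The same argument then gives the unique solution

$$u_t=\sum_{s=t}^{b-1}2^{t-s}\xi_s+2^{t+1-b}\zeta,\qquad\omega_t=|z-u_t/2| .$$

A change in $u_t$ moves the pair $(u_t,\omega_t)$ by at most twice as much. This proves (3) with $q(\tau)=4\cdot2^{-\tau}$. The initial state affects only $y_t$ and $\omega_t$, so we may take $q_3=(1,0,0,\dots)$.

Below we will have $|\xi_s^*|\le1$ and $\rho_{t,\tau}\le1$. Then $|x_t^*|\le1$, $\varphi_t\le8\le\sigma=10$, and $\mathrm{cost}(\mathsf{OPT})=T+V_0(0)\le2T$. So all the assumptions hold.

*Step 2: the predictions.* We reveal each parameter in independent increments, as in the martingale forecast model of Heath & Jackson (1994). Take $J=2B$ for part (i) and $J=1$ for part (ii). Put

$$\tau_j=2a(2^j-1),\qquad\alpha=2^{-\tau_J/2-1},\qquad\beta_j=\alpha2^{\tau_j/2}.$$

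Then $\tau_J\le K$, $\tau_j=2\tau_{j-1}+2a$, $\beta_j\ge2\beta_{j-1}$ and $\beta_J=\frac12$. An instance is a choice of signs $\chi_{s,j}\in\{\pm1\}$ for $s<T$ and $1\le j\le J$, with

$$\xi_s^*=\sum_{j=1}^J\beta_j\chi_{s,j},\qquad\xi_{s|t}=\sum_{j\ge1:\ s-t<\tau_j}\beta_j\chi_{s,j}.$$

The amplitudes grow geometrically, so $|\xi_s^*|\le1$, $\rho_{t,\tau}\le1$ and $\rho_{t,\tau}^2\le4\sum_{j\ge1:\,\tau_j\le\tau}\beta_j^2$. Hence

$$\mathcal E_t\le32\sum_{j=1}^J2^{-\tau_j}\beta_j^2=32J\alpha^2 .$$

Since $2^{-K}\le4\alpha^2$, we get $\mathcal E+2^{-K}T\le36J\alpha^2T$. This is at most $T$ because $a\ge2$. Thus, on every instance,

$$\mathcal R(\mathcal E+2^{-K}T)\le(\sqrt2+1)\cdot6\sqrt J\,\alpha T\le15\sqrt J\,\alpha T .\tag{15}$$

*Step 3: the cost of a missed increment.* Draw the signs independently and uniformly, and fix the controller's random seed. For $0\le t<T-k$ and $1\le j\le J$, put $s=t+\tau_{j-1}\le T-2$. Call $(t,j)$ *missed* if the controller reads no entry $\xi_{s|t'}$ with $\tau_{j-1}\le s-t'<\tau_j$. This event is determined by the reads up to and including time $t$.

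Consider the event that $j$ is the smallest index for which $(t,j)$ is missed. On this event, no entry read by time $t$ involves $\chi_{s,j}$. The transitions that produce $x_1,\dots,x_t$ do not involve it either, because $s\ge t$.

Flipping $\chi_{s,j}$ therefore preserves the history through $u_t$, and so it preserves the event. It changes $u_t^\circ$ by

$$2\cdot2^{-\tau_{j-1}}\beta_j=2\alpha2^a .$$

On each such pair of instances, the average of $|u_t-u_t^\circ|$ is at least $\alpha2^a$. Summing over $j$ and averaging over the seed gives

$$\mathbb E|u_t-u_t^\circ|\ge\alpha2^a\,\Pr[(t,j)\text{ is missed for some }j].\tag{16}$$

*Step 4: counting.* Call $t$ *covered* if no pair $(t,j)$ is missed.

In part (i), a read of $\xi_{s|t'}$ serves at most one pair: $s-t'$ determines $j$, and then $t=s-\tau_{j-1}$. So the expected number of covered times is at most $BT/J=T/2$.

In part (ii), a covered time $t$ requires a read at some time in $(t-2a,t]$. So the expected number of covered times is at most $2a\cdot T/(4a)=T/2$.

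Since $T-k\ge3T/4$, at least $T/4$ times are uncovered in expectation. By (14) and (16), the expected regret over the random instance is at least $\alpha2^aT/8$. Comparing with (15) gives $\Lambda\ge2^a/(120\sqrt J)$. ∎

*Proof of Proposition A.7.* Take $x_{t+1}=x_t+u_t+\xi_t$, $x_0=0$, stage cost $(x+u)^2$ and $F_T=0$, with no constraints. A plan sets $y_r+v_r=0$ at every stage, except that a target $\zeta$ at $b<T$ forces $y_{b-1}+v_{b-1}=\zeta-\xi_{b-1}$. So Property A.1 holds with the constants (9), and $\mathrm{cost}(\mathsf{OPT})=0$. Both instances below have $|x_t^*-\bar y_t|\le1$ and $L'\varphi_t\le\frac54\cdot8=\sigma$.

(i) Let all parameters and predictions be zero, and let $\bar y_t=1$. The state never departs from the plan, so AdaReP executes each plan in full. Each of the $\lfloor(T-1)/k\rfloor$ plans that end before $T$ costs $1$, and the last plan costs $0$.

(ii) Let $\xi_t^*=1$ for $t<T$ and $\xi_T^*=0$. Let all predictions be zero, and let $\bar y_t=0$. Then $\mathcal E\le8T$. A plan made at time $p$ has actions $(-x_p,0,\dots,0)$, so following it costs $r^2$ at time $p+r$. Following it for $m$ steps costs at least $(m-1)^3/3$. The $N$ durations sum to $T$, and convexity gives the bound. ∎

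## C Limitations

- This paper contains no experiments. As in the earlier analyses, plans are solved exactly at a cost proportional to their length.
- The NFE bound is amortized, since some steps still compute a full plan. The constants are not optimized, so the guaranteed savings require $k$ to be large relative to $h$.
- For exponential decay with revised predictions, the truncation term is $q(k)^{2-o(1)}T$. We do not know whether exactly $q(k)^2T$ is attainable with logarithmic work per step.
- Executed actions satisfy the predicted constraints at the observed state. As in the earlier analyses, violations caused by mispredicted constraints are not bounded.
- The query lower bound is a worst-case statement and uses active constraints. Particular systems may need fewer queries.
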